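\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\card}{card}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cont}{\mathfrak{c}}

\title{The Universal Glivenko-Cantelli Property\\ in General Measurable Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Handel proved that four properties of a separable uniformly bounded
family of measurable functions coincide on a standard measurable space:
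(1) the universal Glivenko-Cantelli property, (2) finite bracketing numbers
for every probability measure, (3) total boundedness in $L^1$ for every
probability measure, and (4) the absence of Boolean $\sigma$-independent
sequences. We determine which of the twelve implications survive in arbitrary
measurable spaces. The three classical ones, given by
$2\Rightarrow1\Rightarrow3$, do. Each of the three implications into 4
survives if and only if Lebesgue measure extends to all subsets of $[0,1]$.
The other six are refuted in ZFC. In particular, a countable universal
Glivenko-Cantelli class of sets can have infinite bracketing numbers and
violate the uniform ergodic and reverse martingale theorems. If
$2^{\aleph_0}\le\aleph_2$, or if Martin's axiom holds, this happens even in a
separable metric space with its Borel $\sigma$-field.
\end{abstract}

\section{Main results}
\label{sec:intro}

Throughout this paper, $\cF$ is a uniformly bounded family of measurable
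functions on a measurable space $(X,\cX)$. We always assume that it is
\emph{separable}: some countable subfamily is dense in $\cF$ for pointwise
convergence. Sets are identified with their indicators. Given a probability
measure $\mu$, let $\mu_m$ be the empirical measure of the first $m$ terms of
an i.i.d.\ sequence with law $\mu$. One calls $\cF$
\emph{$\mu$-Glivenko-Cantelli} if
\[
  \sup_{f\in\cF}|\mu_m(f)-\mu(f)|\xrightarrow{m\to\infty}0\quad\text{a.s.},
\]
and \emph{universal Glivenko-Cantelli} if this holds for every $\mu$. Van
Handel \cite{vH} characterized the latter property when $(X,\cX)$ is
\emph{standard}, that is, isomorphic to a Polish space with its Borel sets.
Our aim is to find out exactly how much of his characterization remains true
without that assumption. It involves the following two notions.

\begin{defn}
An \emph{$\varepsilon$-bracket} is a set $[f,g]=\{h:f\le h\le g\}$, where
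$f\le g$ are measurable and $\mu(g-f)\le\varepsilon$. The least number of
$\varepsilon$-brackets whose union contains $\cF$ is written
$N_{[]}(\cF,\varepsilon,\mu)$.
\end{defn}

\begin{defn}
A sequence of functions $(f_i)_{i\in\N}$ is \emph{Boolean
$\sigma$-independent} if there are numbers $a<b$ such that, for each
$J\subseteq\N$, some point $x$ satisfies $f_i(x)<a$ for all $i\in J$ and
$f_i(x)>b$ for all $i\notin J$.
\end{defn}

By \cite[Theorem 1.3]{vH}, the following conditions are equivalent in a
standard space.
\begin{enumerate}
\item $\cF$ is universal Glivenko-Cantelli.
\item $N_{[]}(\cF,\varepsilon,\mu)$ is finite for all $\varepsilon>0$ and all
probability measures $\mu$.
\item For all probability measures $\mu$, the family $\cF$ is totally bounded
in $L^1(\mu)$.
\item No sequence in $\cF$ is Boolean $\sigma$-independent.
\end{enumerate}
The central implication is $1\Rightarrow2$. It shows that a uniform law of
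large numbers for all i.i.d.\ sequences forces uniform convergence in the
ergodic theorem and in the reverse martingale theorem as well.

Appendix C of \cite{vH} contains two counterexamples in nonstandard spaces.
The first, which builds on an example of Dudley, Gin\'e and Zinn \cite{DGZ},
refutes $1,3\Rightarrow4$ under the continuum hypothesis. The second refutes
$4\Rightarrow2$, and indeed $4\Rightarrow3$, under the incompatible
hypothesis that some set of fewer than $\cont=2^{\aleph_0}$ reals is not
Lebesgue null. It is left open there whether counterexamples can be found
using only the usual axioms ZFC of set theory. Moreover, neither example
separates conditions 1, 2 and 3 from one another.

Let us say that an implication holds \emph{in general} if it holds for every
measurable space and every separable uniformly bounded family of measurable
functions on it. Our main result decides all twelve implications.

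\begin{thm}
\label{thm:main}
The following are theorems of ZFC.
\begin{enumerate}
\item[a.] The implications $2\Rightarrow1$, $1\Rightarrow3$ and
$2\Rightarrow3$ hold in general.
\item[b.] None of $1\Rightarrow2$, $3\Rightarrow1$, $3\Rightarrow2$,
$4\Rightarrow1$, $4\Rightarrow2$, $4\Rightarrow3$ holds in general.
\item[c.] Each of $1\Rightarrow4$, $2\Rightarrow4$, $3\Rightarrow4$ holds in
general if and only if Lebesgue measure has a countably additive extension
to all subsets of $[0,1]$.
\end{enumerate}
\end{thm}

Part $a$ is classical. The extension property in part $c$ is false under the
continuum hypothesis \cite{Ulam}, and is equiconsistent with the existence of
a measurable cardinal \cite{Sol}. Thus the question in \cite{vH} has opposite
answers for its two examples. The additional axiom can be removed from the
second. It cannot be removed from the first, unless measurable cardinals are
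inconsistent.

The substance of Theorem \ref{thm:main} lies in part $b$. All six
counterexamples live on one space and consist of countably many sets.

\begin{thm}
\label{thm:examples}
There are a probability space $(X,\cX,\mu)$ and countable families
$\cC_1,\cC_2,\cC_3\subset\cX$ with the following properties.
\begin{enumerate}
\item[a.] $\cC_1$ is universal Glivenko-Cantelli, but
\begin{equation}
\label{eq:bracket}
  N_{[]}(\cC_1,\varepsilon,\mu)=\infty\quad\text{for all }0<\varepsilon<1.
\end{equation}
Moreover, there are a stationary ergodic sequence $(Z_k)$ with marginal $\mu$
and a decreasing sequence of countably generated $\sigma$-fields
$\cG_{-m}\subset\cX$, with intersection $\cG_{-\infty}$, such that for every
$m$
\begin{align}
\label{eq:ergodic}
  &\sup_{C\in\cC_1}\bigg|\frac1m\sum_{k=1}^m\mathbf 1_C(Z_k)-\mu(C)\bigg|=1
  \quad\text{a.s.},\\
\label{eq:martingale}
  &\sup_{C\in\cC_1}\big|\mu(C|\cG_{-m})-\mu(C|\cG_{-\infty})\big|=1
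  \quad\text{a.s.}
\end{align}
\item[b.] $\cC_2$ is totally bounded in $L^1(\nu)$ for every probability
measure $\nu$ on $(X,\cX)$, but is not $\mu$-Glivenko-Cantelli.
\item[c.] $\cC_3$ is an infinite family of independent events of probability
$1/2$ under $\mu$, but contains no Boolean $\sigma$-independent sequence.
\end{enumerate}
\end{thm}

The failures in part $a$ are as large as they can be for a family of sets.
Part $c$ says that a fair coin can be tossed infinitely often on a probability
space in which every infinite subsequence of tosses omits some outcome
altogether.

Our space $X$ is a subset of the Cantor set, and the three families consist of
relatively clopen sets. In part $c$ we may take $\cX$ to be the Borel
$\sigma$-field of $X$. Parts $a$ and $b$ use its $\mu$-completion, which is not
countably generated. One might therefore hope to rescue $1\Rightarrow2$ for
Borel $\sigma$-fields of separable metric spaces. Our last result rules this
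out under a weak hypothesis on the continuum.

\begin{defn}
\label{defn:theta}
Two sequences are \emph{eventually different} if they agree in only finitely
many coordinates. Let $\theta$ be the least cardinality of a set
$G\subseteq\prod_kD_k$, over all choices of finite nonempty sets $D_k$, such
that each $z\in\prod_kD_k$ is eventually different from some $g\in G$.
\end{defn}

Miller \cite{Mil} showed that $\theta$ is the least cardinality of a set of
reals that does not have strong measure zero. We will use only the definition.
One always has $\aleph_1\le\theta\le\cont$.

\begin{thm}
\label{thm:metric}
Suppose that $\theta=\aleph_1$ or $\theta=\cont$. This is the case whenever
$\cont\le\aleph_2$, and also under Martin's axiom. Then there are a subset $X$
of the Cantor set, a probability measure $\mu$ on its Borel $\sigma$-field
$\cX$, and a countable family $\cC_1$ of relatively clopen sets for which
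all conclusions of Theorem \ref{thm:examples}a hold.
\end{thm}

We do not know whether Theorem \ref{thm:metric} holds when
$\aleph_1<\theta<\cont$. Nor do we know a ZFC counterexample to
$3\Rightarrow1$ with a countably generated $\sigma$-field.

Let us describe the method and its relation to earlier work. For a
\emph{single} measure, it is well known that bracketing, the Glivenko-Cantelli
property and total boundedness differ \cite{Dud}, and that uniform laws need
not pass from i.i.d.\ to ergodic sequences \cite{Nob}. The families $\cC_1$
and $\cC_2$ are of this familiar kind, and \eqref{eq:ergodic} is a countable
analogue of the orbit example in \cite[section 1.2]{AN}. In a standard space,
the argument of \cite{vH} turns any such example into a second measure for
which even total boundedness fails. We must pass to a space that keeps the
first measure and carries none of the second kind. For Theorem
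\ref{thm:examples} this is done by a Fubini argument of the type introduced by
Grzegorek \cite{Grz}. For other set-theoretic phenomena concerning the
Glivenko-Cantelli property of a fixed measure, see Shelah and Fremlin
\cite{SF}.

Theorems \ref{thm:examples}$c$ and \ref{thm:metric} require points that avoid
a given null set while meeting uncountably many further requirements. The
main new steps are Propositions \ref{prop:zeros}, \ref{prop:different} and
\ref{prop:cover}, which supply such points. Two of them use a slow branching
device in the spirit of Mycielski \cite{Myc}. The third builds a nonnull union
of closed null sets, a theme of Bartoszy\'nski and Shelah \cite{BS}. The
related problem of finding large sets in which all pairs are typical was
solved for Baire category by Banakh and Zdomskyy \cite{BZ}. Finally, in the
language of \cite{CRSW}, our proof of Theorem \ref{thm:examples}$c$ shows that
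the Mycielski ideal $\mathfrak{P}_2$ contains a set of full outer measure. We
are not aware of an earlier proof of this in ZFC.

Theorem \ref{thm:examples} is proved in section \ref{sec:examples}, and
Theorem \ref{thm:main} is deduced in section \ref{sec:main}. Section
\ref{sec:metric} contains the proof of Theorem \ref{thm:metric}. The few facts
about cardinals that we need are collected in Appendix \ref{app:card}.

\section{Proof of Theorem \ref{thm:examples}}
\label{sec:examples}

We write $\N=\{1,2,\ldots\}$, and denote by $\kappa$ the least cardinality of
a subset of $[0,1]$ that is not Lebesgue null. The same cardinal results from
any nonatomic Borel probability measure on a Polish space (Lemma
\ref{lem:card}).

\subsection{Product spaces}

Let $\Omega=\prod_nA_n$, where each $A_n$ is finite with at least two
elements, and let $\lambda$ be the product of the uniform distributions. Thus
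$\Omega$ is homeomorphic to the Cantor set. Define
\[
  \cC(\Omega)=\big\{\{\omega:\omega_n=a\}:n\in\N,\ a\in A_n\big\}.
\]
We use the same notation for the traces of these sets on a subset of $\Omega$.

A set $X\subseteq\Omega$ is \emph{thick} if it has outer measure one. In that
case $\lambda_X(B\cap X)=\lambda(B)$ defines a probability measure on the
trace $\mathcal L_X$ of the $\lambda$-measurable sets, and hence on the trace
$\mathcal B_X$ of the Borel sets. We call $X$ \emph{saturated} if it is closed
under changing finitely many coordinates. A saturated set that is not null is
thick. Indeed, if $B\supseteq X$ is Borel, the points all of whose finite
changes lie in $B$ form a tail event containing $X$, and the zero-one law
applies.

The negative assertions in Theorem \ref{thm:examples}$a$ hold on every such
set.

\begin{lem}
\label{lem:negative}
Suppose $\card A_n\to\infty$. Let $X\subseteq\Omega$ be saturated and thick,
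and let $\cX$ be $\mathcal B_X$ or $\mathcal L_X$. Then
\eqref{eq:bracket}--\eqref{eq:martingale} hold for $\cC_1=\cC(\Omega)$,
$\mu=\lambda_X$, and suitable $(Z_k)$ and $(\cG_{-m})$.
\end{lem}

\begin{proof}
Suppose that finitely many $\varepsilon$-brackets $[f_i,g_i]$ cover
$\cC(\Omega)$, where $\varepsilon<1$. Choose $\lambda$-measurable sets $G_i$
with $G_i\cap X=\{g_i\ge1\}$. If $C$ belongs to the $i$th bracket, then
$\lambda(C\setminus G_i)=0$ by thickness, and
$\lambda(G_i)\le\mu(g_i)\le\lambda(C)+\varepsilon$. Fix
$\varepsilon<\varepsilon'<1$ and let $I=\{i:\lambda(G_i)\le\varepsilon'\}$.
For large $n$, each set $\{\omega_n=a\}$ is contained up to a null set in some
$G_i$ with $i\in I$. Hence
\[
  \max_{i\in I}\lambda(G_i\,|\,\omega_n,\omega_{n+1},\ldots)=1\quad\text{a.s.}
\]
By reverse martingale convergence and the zero-one law, the left side tends to
$\max_{i\in I}\lambda(G_i)\le\varepsilon'$. This contradiction proves
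\eqref{eq:bracket}.

Identify $A_n$ with $\{0,\ldots,\card A_n-1\}$, and let $S$ be the odometer,
which adds one to the first coordinate and carries to the right. It preserves
$\lambda$ and is ergodic. It changes finitely many coordinates of every point
but one, and we redefine $S$ to fix that point. Then $S$ maps $X$ into $X$ and
preserves $\mu$. If $B\cap X$ is invariant, then $B\triangle S^{-1}B$ misses
$X$ and is therefore null, so $S$ is ergodic on $X$. Put $Z_k(x)=S^kx$. For
fixed $m$ and $x$, and all large $n$, the points $Z_1(x),\ldots,Z_m(x)$ lie in
$\{\omega_n=x_n\}$. The measure of this set tends to zero, which gives
\eqref{eq:ergodic}.

Finally, let $\cG_{-m}$ be generated by the coordinates $n>m$. For
$C=\{\omega_n=a\}$, the conditional probability $\mu(C|\cG_{-m})$ equals
$\mathbf 1_C$ if $m<n$ and $\mu(C)$ if $m\ge n$. In particular
$\mu(C|\cG_{-\infty})=\mu(C)$. Taking $C=\{\omega_n=x_n\}$ at the point $x$ and
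letting $n\to\infty$ gives \eqref{eq:martingale}.
\end{proof}

The positive assertion will come from the following criterion.

\begin{lem}
\label{lem:gc}
Let $\nu$ be a Borel probability measure on $\Omega$ with nonatomic part
$\nu'$. If $\nu'\otimes\nu'$-almost every pair is eventually different, then
$\cC(\Omega)$ is $\nu$-Glivenko-Cantelli.
\end{lem}

\begin{proof}
Let $D$ be the countable set of atoms of $\nu$. The law of large numbers and
Scheff\'e's lemma give $\sum_{x\in D}|\nu_m\{x\}-\nu\{x\}|\to0$ a.s. It
therefore suffices to treat the sets $C\setminus D$. Put
\[
  R_r=\{(\omega,\omega')\in(\Omega\setminus D)^2:
  \omega_n=\omega'_n\text{ for some }n\ge r\}.
\]
If $C=\{\omega_n=a\}$ with $n\ge r$, then
$(C\setminus D)^2\subseteq R_r$, so that
\[
  \nu_m(C\setminus D)^2\le(\nu_m\otimes\nu_m)(R_r),\qquad
  \nu(C\setminus D)^2\le(\nu\otimes\nu)(R_r).
\]
By the strong law for $U$-statistics,
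$(\nu_m\otimes\nu_m)(R_r)\to(\nu\otimes\nu)(R_r)$ a.s.; the diagonal terms
contribute at most $1/m$. Only finitely many sets $C$ have $n<r$. Thus
\[
  \limsup_{m\to\infty}\sup_{C\in\cC(\Omega)}
  |\nu_m(C\setminus D)-\nu(C\setminus D)|\le(\nu\otimes\nu)(R_r)^{1/2}
  \quad\text{a.s.}
\]
The right side tends to zero as $r\to\infty$ by hypothesis.
\end{proof}

A measure $\nu$ on $\mathcal B_X$ or $\mathcal L_X$ induces the Borel measure
$B\mapsto\nu(B\cap X)$ on $\Omega$, and the Glivenko-Cantelli property of
$\cC(\Omega)$ depends only on the latter. We will apply Lemma \ref{lem:gc} in
this way without further comment.

\subsection{Avoiding a null set}

A random point misses a given null set almost surely. The next lemma says that
continuum many random points do so simultaneously, provided they branch apart
slowly enough. They need not be independent of each other.

\begin{lem}
\label{lem:slow}
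Let $N\subset\Omega$ be null, and let $T=\prod_jT_j$ be a product of finite
nonempty sets. There are positive integers $n_1<n_2<\cdots$ with the following
property. Let $(\xi^t)_{t\in T}$ be $\Omega$-valued random variables of law
$\lambda$ on a common probability space, such that $\xi^t_n$ depends on $t$
only through those $t_j$ with $n_j\le n$. Then, on an event of probability
one, $\xi^t\notin N$ for all $t\in T$.
\end{lem}

\begin{proof}
Choose cylinder sets $V_i$ with $\sum_i\lambda(V_i)<\infty$ such that each
point of $N$ lies in infinitely many of them. Let $V_i$ depend on the first
$d_i$ coordinates. Put $r_j=\card(T_1\times\cdots\times T_j)$, and choose
$n_1<n_2<\cdots$ so that
\[
  \sum_{i:d_i\ge n_j}\lambda(V_i)\le\frac{2^{-j}}{r_j}.
\]
Let $E_i$ be the event that $\xi^t\in V_i$ for some $t$. If $d_i<n_1$, it has
probability $\lambda(V_i)$. If $n_j\le d_i<n_{j+1}$, it is a union of at most
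$r_j$ events of probability $\lambda(V_i)$. Hence
$\sum_i\mathbf P(E_i)\le\sum_i\lambda(V_i)+1$, and almost surely only finitely
many $E_i$ occur.
\end{proof}

In the next two results, $\Omega=\{0,1\}^\N$. A random sequence has infinitely
many zeros in any given infinite set of coordinates. We need this for
uncountably many sets at once, and cannot simply discard the union of the
exceptional null sets. Instead, we represent each set of coordinates by one
point of $[0,1]$, and cover all these points by one small open set.

\begin{prop}
\label{prop:zeros}
Let $N\subset\{0,1\}^\N$ be null, and let $\mathcal D$ be a family of fewer
than $\kappa$ infinite subsets of $\N$. Then some $x\notin N$ has infinitely
many zeros in each $D\in\mathcal D$.
\end{prop}

\begin{proof}
Let $T_j$ be the family of all unions of exactly $2^{j-1}$ of the half-open
dyadic intervals of length $2^{-j}$ in $[0,1)$. Take $(n_j)$ from Lemma
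\ref{lem:slow}. Let $j(n)$ be the number of indices $j$ with $n_j\le n$, so
that $j(n)\to\infty$, and put $t_0=[0,1/2)$. Given i.i.d.\ uniform random
variables $U_n$ in $[0,1)$, define for $t\in T$
\[
  \xi^t_n=\begin{cases}0&\text{if }U_n\in t_{j(n)},\\
  1&\text{otherwise.}\end{cases}
\]
Each $\xi^t$ has law $\lambda$. By the lemma, we can fix a realization
$(u_n)$ of $(U_n)$ for which $\xi^t\notin N$ for every $t$.

For $D\in\mathcal D$, choose a cluster point $p_D\in[0,1]$ of the sequence
$(u_n)_{n\in D}$. There are fewer than $\kappa$ such points, so they lie in an
open set $O\subset\mathbb R$ of Lebesgue measure less than $1/2$. For each $j$
we can therefore choose $t_j\in T_j$ containing all dyadic intervals of length
$2^{-j}$ in $[0,1)$ that lie in $O$.

Let $x=\xi^t$ for this $t$. Along a subsequence of $D$ we have $u_n\to p_D$.
Far enough along it, the dyadic interval of length $2^{-j(n)}$ containing
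$u_n$ lies in $O$, and so $x_n=0$.
\end{proof}

\subsection{Construction of the space}

\begin{prop}
\label{prop:space}
There is a saturated thick set $X\subset\{0,1\}^\N$ of cardinality $\kappa$
such that, for every infinite $M\subseteq\N$, the projection
$X\to\{0,1\}^M$ is not surjective.
\end{prop}

\begin{proof}
If $\kappa<\cont$, close a nonnull set of cardinality $\kappa$ under finite
changes. The result is too small to map onto $\{0,1\}^M$. This is the
cardinality argument of \cite[Appendix C]{vH}.

Suppose that $\kappa=\cont$. List the null Borel sets as
$(N_\alpha)_{\alpha<\cont}$ and the infinite subsets of $\N$ as
$(M_\alpha)_{\alpha<\cont}$. We choose points $x^\alpha$ and infinite sets
$D_\alpha\subseteq M_\alpha$ by recursion. At stage $\alpha$, Proposition
\ref{prop:zeros} gives $x^\alpha\notin N_\alpha$ with infinitely many zeros in
each $D_\beta$, $\beta<\alpha$. We then choose an infinite
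$D_\alpha\subseteq M_\alpha$ such that, for each $\beta\le\alpha$, the
indicator $\mathbf 1_{D_\alpha}$ differs from $x^\beta$ at infinitely many
coordinates in $M_\alpha$. This is possible because fewer than $\cont$ subsets
of $M_\alpha$ are excluded.

Let $X$ consist of all finite changes of the points $x^\alpha$. It is
contained in no $N_\alpha$, so it is thick and has cardinality $\kappa$. For
every $\alpha$ and $\beta$, the sequences $x^\beta$ and $\mathbf 1_{D_\alpha}$
differ infinitely often on $M_\alpha$. For $\beta\le\alpha$ this follows from
the choice of $D_\alpha$, and for $\beta>\alpha$ from the choice of $x^\beta$.
Thus the projection of $X$ to $\{0,1\}^{M_\alpha}$ omits
$\mathbf 1_{D_\alpha}$.
\end{proof}

The reason for insisting on cardinality $\kappa$ is that such a set carries
very few measures once its $\sigma$-field is completed.

\begin{lem}
\label{lem:few}
Let $X\subseteq\Omega$ be thick with $\card X=\kappa$. Every probability
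measure $\nu$ on $\mathcal L_X$ is the sum of a measure carried by a countable
set and a measure $\nu'\ll\lambda_X$.
\end{lem}

\begin{proof}
Let $\nu'$ be what remains of $\nu$ after its point masses are removed.
Suppose that $\lambda_X(Z)=0<\nu'(Z)$. All subsets of $Z$ belong to
$\mathcal L_X$. Hence $\rho(A)=\nu'(A\cap Z)/\nu'(Z)$ is a probability measure
on \emph{all} subsets of $X$, and it vanishes on points.

Well-order $X$ in type $\kappa$, and put $I_x=\{y\in X:y\preceq x\}$. As
$\card I_x<\kappa$, the set $I_x$ is null both for $\lambda$ and for the
nonatomic Borel measure $B\mapsto\rho(B\cap X)$. So $\rho(I_x)=0$, and there
is an open set $G_x\supseteq I_x$ with $\lambda(G_x)\le1/2$. The set
\[
  \Gamma=\{(x,y)\in X\times\Omega:y\in G_x\}
  =\bigcup_{V\text{ cylinder}}\{x:V\subseteq G_x\}\times V
\]
is product measurable, and $(\rho\otimes\lambda)(\Gamma)\le1/2$. On the other
hand, if $y\in X$, then $y\in G_x$ for all $x\succeq y$. The Borel function
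$y\mapsto\rho\{x:y\in G_x\}$ thus equals one on $X$, and so $\lambda$-a.e.
Fubini's theorem gives $(\rho\otimes\lambda)(\Gamma)=1$, a contradiction.
\end{proof}

\subsection{The three families}

Let $X$ be as in Proposition \ref{prop:space}, with $\cX=\mathcal L_X$ and
$\mu=\lambda_X$. Cut each binary sequence $x$ into consecutive blocks
$\omega_1,\omega_2,\ldots$ of lengths $1,2,\ldots$ This identifies
$\{0,1\}^\N$ with $\Omega=\prod_nA_n$ for $A_n=\{0,1\}^n$, and does not affect
$\lambda$ or saturation. Define
\begin{align*}
  \cC_1&=\cC(\Omega),\\
  \cC_2&=\big\{\{\omega_n\in E\}:n\in\N,\ E\subseteq A_n,\ \card E\le n\big\},\\
  \cC_3&=\big\{\{x_i=1\}:i\in\N\big\}.
\end{align*}

\begin{proof}[Proof of Theorem \ref{thm:examples}]
$a$. As $\sum_n2^{-n}<\infty$, almost every pair under $\lambda\otimes\lambda$
has only finitely many equal blocks. By Lemma \ref{lem:few}, the same is true
under $\nu'\otimes\nu'$ for the nonatomic part $\nu'$ of any probability
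measure on $\cX$. Lemma \ref{lem:gc} shows that $\cC_1$ is universal
Glivenko-Cantelli, and Lemma \ref{lem:negative} gives the other assertions.

$b$. For $n\ge m$, any $m$ points lie in a single member of $\cC_2$ of measure
at most $n2^{-n}$. Hence $\sup_{C\in\cC_2}|\mu_m(C)-\mu(C)|=1$ for all $m$.

Now let $\nu$ be any probability measure, let $\nu'$ be as in Lemma
\ref{lem:few}, and fix $\varepsilon>0$. Since $\nu'\ll\mu$ and $n2^{-n}\to0$,
all but finitely many $C\in\cC_2$ satisfy $\nu'(C)\le\varepsilon$. Choose a
finite set $F$ with $(\nu-\nu')(X\setminus F)\le\varepsilon$. Two such sets $C$
with the same trace on $F$ are within $3\varepsilon$ in $L^1(\nu)$. Thus
$\cC_2$ is totally bounded.

$c$. The sets in $\cC_3$ are independent with probability $1/2$. The terms of
a Boolean $\sigma$-independent sequence in $\cC_3$ would be distinct, and so
would be the sets $\{x_i=1\}$ for $i$ in an infinite set $M$. Their
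$\sigma$-independence means precisely that $X$ projects onto $\{0,1\}^M$,
which Proposition \ref{prop:space} excludes.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

\subsection{Parts $a$ and $b$}

The implication $2\Rightarrow1$ is the Blum-DeHardt theorem, whose proof
\cite[section 3.3]{vH} makes no assumption on the space.

For $1\Rightarrow3$, suppose that $\cF$ is $\mu$-Glivenko-Cantelli and contains
a sequence with $\mu(|f_i-f_j|)\ge\varepsilon>0$ for $i\ne j$. A continuous
function of finitely many uniformly bounded $\mu$-Glivenko-Cantelli classes is
again $\mu$-Glivenko-Cantelli \cite[Theorem 3]{VW}. Applying this to the
countable class $\{|f_i-f_j|\}$, we find points $x_1,\ldots,x_m$ with
\[
  \frac1m\sum_{k=1}^m|f_i(x_k)-f_j(x_k)|\ge\frac\varepsilon2
  \quad\text{for all }i\ne j.
\]
This is impossible, as bounded subsets of $\mathbb R^m$ are totally bounded.
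Part $a$ follows.

For part $b$, take the families of Theorem \ref{thm:examples} and use part
$a$. The family $\cC_1$ satisfies 1 and 3 but not 2. The family $\cC_2$
satisfies 3 but not 1. The family $\cC_3$ satisfies 4, but its members are at
mutual distance $1/2$ in $L^1(\mu)$, so it satisfies none of 1, 2, 3.

\subsection{Part $c$}

In view of part $a$, it suffices to show that the extension property implies
$3\Rightarrow4$, and that it follows from $2\Rightarrow4$.

Let $\rho$ extend Lebesgue measure to all subsets of $[0,1]$. Suppose that
$(f_i)\subseteq\cF$ is Boolean $\sigma$-independent, with levels $a<b$. For
each $u\in[0,1]$ fix a binary expansion, and choose $\iota(u)\in X$ such that
$f_i(\iota(u))<a$ if the $i$th digit of $u$ is zero and $f_i(\iota(u))>b$ if it
is one. This is the construction of \cite[Appendix A]{vH}, but here $\iota$
need not be chosen measurably: $\mu(A)=\rho(\iota^{-1}(A))$ is in any case a
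probability measure on $\cX$. Two distinct digits differ with probability
$1/2$, so $\mu(|f_i-f_j|)\ge(b-a)/2$ for $i\ne j$. Thus 3 fails.

Conversely, suppose that $2\Rightarrow4$ holds in general. Equip
$X=\{0,1\}^\N$ with the $\sigma$-field of all subsets. The family of coordinate
functions violates 4, so it has an infinite bracketing number for some
probability measure $\mu$.

This measure is not carried by a countable set. For otherwise, given
$\varepsilon>0$, we could choose a finite $F$ with $\mu(F)\ge1-\varepsilon$,
and the brackets $[\mathbf 1_B,\mathbf 1_{B\cup(X\setminus F)}]$ with
$B\subseteq F$ would cover all indicators. Removing the point masses of $\mu$
and normalizing, we obtain a probability measure $\mu'$ on all subsets of $X$
that vanishes on points. Its restriction to the Borel sets is nonatomic, and so
is carried to Lebesgue measure by some Borel map $\varphi:X\to[0,1]$. Then
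$A\mapsto\mu'(\varphi^{-1}(A))$ is the required extension. \qed

\begin{rem}
If $\cX$ is countably generated, the first half of the proof only requires an
extension of Lebesgue measure to countably many additional sets. Carlson
\cite{Car} proved that, if ZFC is consistent, it is consistent that such
extensions always exist. Hence ZFC, if consistent, cannot refute any of the
implications into 4 for countably generated $\sigma$-fields. No large cardinal
is needed for this conclusion.
\end{rem}

\section{Proof of Theorem \ref{thm:metric}}
\label{sec:metric}

Lemma \ref{lem:few} relied on the measurability of all subsets of a null set,
and is not available for the Borel $\sigma$-field. By Lemmas
\ref{lem:negative} and \ref{lem:gc}, however, it suffices to find a product
$\Omega$ with $\card A_n\to\infty$ and a saturated thick $X\subset\Omega$ with
the following property:
\begin{equation}
\label{eq:goal}
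\begin{gathered}
  \text{for every nonatomic probability measure $\nu$ on $\mathcal B_X$,}\\
  \text{$\nu\otimes\nu$-almost every pair is eventually different.}
\end{gathered}
\end{equation}
The two values of $\theta$ require different constructions.

\subsection{The case $\theta=\aleph_1$}

\begin{prop}
\label{prop:different}
If $\theta=\aleph_1$, there are a product $\Omega$ with $\card A_n\to\infty$
and a thick set $Y\subset\Omega$ any two distinct points of which are
eventually different.
\end{prop}

This suffices. Indeed, let $X$ be the closure of $Y$ under finite changes. Each
point of $X$ is eventually different from all but countably many others, so
\eqref{eq:goal} follows from Fubini's theorem.

The set $Y$ will be a union of $\aleph_1$ null sets. In each of them, every
sufficiently late coordinate stores a copy of all earlier coordinates. The
place where the copy is stored varies from one set to another.

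\begin{proof}
Let $G=\{g^\alpha:\alpha<\omega_1\}\subseteq\prod_kD_k$ be as in Definition
\ref{defn:theta}, listed without repetition. We define the sets $A_n$
recursively. Write $\Omega_n=A_1\times\cdots\times A_n$, let $\Omega_0$ be a
singleton, and put $m_0=0$. Given $\Omega_{n-1}$ and $m_{n-1}$, let
\[
  q_n=2^n\card\Omega_{n-1},\qquad
  h_n=4^nq_n\card\Omega_{n-1},\qquad m_n=m_{n-1}+h_n.
\]
Choose a set $F_n\supset\Omega_{n-1}$ with $q_n$ elements, put
$B_n=D_1\times\cdots\times D_{m_n}$, and let $A_n$ be the set of all functions
from $B_n$ to $F_n$. Then $\card A_n\ge2^n$.

Let $b^\alpha_n\in B_n$ be the initial segment of $g^\alpha$ of length $m_n$.
Let $Y_\alpha$ be the Borel set of all $\omega\in\Omega$ such that
\begin{enumerate}
\item[(i)] $\omega_n(b^\alpha_n)=(\omega_i)_{i<n}$ for all large $n$;
\item[(ii)] for each $\beta<\alpha$, we have
$\omega_n(b^\beta_n)\notin\Omega_{n-1}$ for all large $n$.
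\end{enumerate}
Put $Y=\bigcup_\alpha Y_\alpha$. Distinct points of the same $Y_\alpha$ are
eventually different by (i). If $\beta<\alpha$, a point of $Y_\alpha$ and a
point of $Y_\beta$ are eventually different, as one sees by evaluating their
$n$th coordinates at $b^\beta_n$.

It remains to prove thickness. Suppose that $U\supseteq Y$ is open and
$\lambda(U)<1$. For $\sigma\in\Omega_n$, let $u_n(\sigma)$ be the conditional
$\lambda$-probability of $U$ given that the first $n$ coordinates equal
$\sigma$. For $\sigma\in\Omega_{n-1}$ and $b\in B_n$, put
\[
  E_{\sigma,b}=\{a\in A_n:a(b)=\sigma\},\qquad
  \Delta(\sigma,b)=\frac1{\card E_{\sigma,b}}
  \sum_{a\in E_{\sigma,b}}u_n(\sigma,a)-u_{n-1}(\sigma).
\]
Fix $\sigma$. Under the uniform distribution on $A_n$, the events
$E_{\sigma,b}$ with $b\in B_n$ are independent and have probability $1/q_n$.
The functions $q_n\mathbf 1_{E_{\sigma,b}}-1$ are therefore orthogonal, with
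squared norm $q_n-1$. Their inner products with $u_n(\sigma,\cdot)$ are the
numbers $\Delta(\sigma,b)$. Bessel's inequality gives
$\sum_b\Delta(\sigma,b)^2\le q_n$. Consequently the set
\[
  S_n=\{b\in B_n:\Delta(\sigma,b)>2^{-n}
  \text{ for some }\sigma\in\Omega_{n-1}\}
\]
has at most $h_n$ elements.

There are $h_n$ indices $k$ with $m_{n-1}<k\le m_n$. We can thus choose
$z\in\prod_kD_k$ that, for every $n$, agrees with each $b\in S_n$ at one of
these indices. Some $g^\alpha$ is eventually different from $z$. Choose $r$ so
large that $b^\alpha_n\notin S_n$ for all $n>r$, and that
$\lambda(U)+2^{-r}<1$.

Define a probability measure $\nu$ on $\Omega$ as follows. The first $r$
coordinates are independent and uniform. For $n>r$, given that the earlier
coordinates equal $\sigma$, the $n$th is uniform on $E_{\sigma,b^\alpha_n}$.
Regarding $u_n$ as a function on $\Omega$, we have $\nu(u_r)=\lambda(U)$ and
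$\nu(u_n)\le\nu(u_{n-1})+2^{-n}$ for $n>r$. As $U$ is open, $u_n\to1$ at every
point of $U$. Fatou's lemma yields
\[
  \nu(U)\le\liminf_{n\to\infty}\nu(u_n)\le\lambda(U)+2^{-r}<1.
\]
On the other hand, (i) holds $\nu$-a.s.\ by construction. If $\beta<\alpha$,
then $b^\beta_n\ne b^\alpha_n$ for large $n$. For such $n$, the value
$\omega_n(b^\beta_n)$ is uniform on $F_n$ under $\nu$, and so lies in
$\Omega_{n-1}$ with probability $2^{-n}$. Since $\alpha$ is countable, the
Borel-Cantelli lemma shows that (ii) also holds $\nu$-a.s. Thus
$\nu(U)\ge\nu(Y_\alpha)=1$, a contradiction.
\end{proof}

\subsection{The case $\theta=\cont$}

Write $\Z_q$ for the integers modulo $q$. We now take
$A_n=\Z_{2^n}\times\prod_{k\le n}\Z_{2^k}$, and write points of $\Omega$ as
$\omega=(x,y)$ with $\omega_n=(x_n,y_{n,1},\ldots,y_{n,n})$.

Let $z,g\in\prod_k\Z_{2^k}$, and let $f:\N\to\N$ satisfy $f(k)>k$ for all $k$.
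The \emph{test set} $K(z,f,g)$ consists of those $(x,y)$ for which both of the
following hold for all large $k$:
\begin{equation}
\label{eq:test}
  x_n=z_n\text{ for some }k\le n<f(k),\qquad\quad y_{f(k),k}\ne g_k.
\end{equation}
There are at most $\cont$ test sets, and each is Borel and saturated. They
detect every measure that could violate \eqref{eq:goal}.

\begin{lem}
\label{lem:test}
If a Borel probability measure $\nu$ on $\Omega$ vanishes on all test sets,
then $\nu\otimes\nu$-almost every pair is eventually different.
\end{lem}

\begin{proof}
Otherwise, Fubini's theorem gives a sequence $z$ such that the set
$H=\{x_n=z_n\text{ infinitely often}\}$ has positive $\nu$-measure. Choose
$f(k)>k$ so large that the first condition in \eqref{eq:test} holds on $H$
outside a set of $\nu$-measure at most $2^{-k}$. As $y_{f(k),k}$ has $2^k$
possible values, we can choose $g_k$ with $\nu\{y_{f(k),k}=g_k\}\le2^{-k}$. By
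the Borel-Cantelli lemma, $\nu(K(z,f,g))\ge\nu(H)>0$.
\end{proof}

The two conditions in \eqref{eq:test} complement each other. While avoiding a
null set, we can defeat the first when $f(k)$ is small and the second when
$f(k)$ is large. In either case it is enough to guess one of finitely many
values, and the set of possible values does not depend on $f$.

\begin{prop}
\label{prop:cover}
The space $\Omega$ is not the union of a null set and fewer than $\theta$ test
sets.
\end{prop}

\begin{proof}
Let $N$ be the null set. Apply Lemma \ref{lem:slow} with $T_k=\Z_{2^k}$ to
obtain $(n_k)$. For $t\in T$ put
\[
  y^t_{n,k}=\begin{cases}y_{n,k}+t_k&\text{if }n\ge n_k,\\
  y_{n,k}&\text{if }n<n_k.\end{cases}
\]
Each map $(x,y)\mapsto(x,y^t)$ preserves $\lambda$. By the lemma and Fubini's
theorem, we can fix $y$ such that almost every $x$ satisfies
\begin{equation}
\label{eq:avoid}
  (x,y^t)\notin N\quad\text{for all }t\in T.
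\end{equation}

To each of the given test sets $K(z,f,g)$, associate the sequence
\[
  \varphi_k=\big((z_n)_{k\le n<n_k},\ g_k-y_{f(k),k}\big),\qquad k\in\N.
\]
Its $k$th term lies in a finite set that is the same for all test sets. There
are fewer than $\theta$ of these sequences. By the definition of $\theta$,
some sequence $(w^k,t_k)_{k\in\N}$ agrees infinitely often with each of them.
This fixes $t$.

For each $n$ there are at most $n$ values $w^k_n$ with $k\le n<n_k$. Since
$\sum_nn2^{-n}<\infty$, almost every $x$ has the property that $x_n$ differs
from all these values for all large $n$. Fix such an $x$ that also satisfies
\eqref{eq:avoid}.

We claim that $(x,y^t)$ lies in none of the given test sets. Fix one of them,
and let $k$ be large with $(w^k,t_k)=\varphi_k$. If $f(k)\le n_k$, then
$x_n\ne w^k_n=z_n$ whenever $k\le n<f(k)$. If $f(k)>n_k$, then
$y^t_{f(k),k}=y_{f(k),k}+t_k=g_k$. Thus \eqref{eq:test} fails for infinitely
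many $k$.
\end{proof}

Now suppose that $\theta=\cont$, so that also $\kappa=\cont$ by Lemma
\ref{lem:card}. List the null Borel sets as $(N_\alpha)_{\alpha<\cont}$ and the
test sets as $(K_\alpha)_{\alpha<\cont}$. By Proposition \ref{prop:cover}, we
can choose
\[
  \omega^\alpha\notin N_\alpha\cup\bigcup_{\beta\le\alpha}K_\beta
  \qquad\text{for every }\alpha<\cont.
\]
Let $X$ consist of all finite changes of these points. It is saturated and not
null, hence thick.

Since $K_\beta$ is saturated, each point of $X\cap K_\beta$ is a finite change
of some $\omega^\alpha$ with $\alpha<\beta$. Thus
$\card(X\cap K_\beta)<\kappa$. If $\nu$ is a nonatomic probability measure on
$\mathcal B_X$, the measure it induces on $\Omega$ is nonatomic, and so
vanishes on a Borel set containing $X\cap K_\beta$. Hence
$\nu(X\cap K_\beta)=0$ for every $\beta$. Lemma \ref{lem:test} now yields
\eqref{eq:goal}, and Theorem \ref{thm:metric} is proved. \qed

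\appendix

\section{The cardinals $\kappa$ and $\theta$}
\label{app:card}

The following facts are standard. They justify the uses of $\kappa$ above and
the second sentence of Theorem \ref{thm:metric}.

\begin{lem}
\label{lem:card}
For any nonatomic Borel probability measure on a Polish space, the least
cardinality of a nonnull set is $\kappa$. Moreover,
$\aleph_1\le\theta\le\kappa\le\cont$, and Martin's axiom implies
$\theta=\cont$.
\end{lem}

\begin{proof}
Any such measure is carried to Lebesgue measure on $[0,1]$ by a Borel
isomorphism \cite[Theorem 17.41]{Kec}. This proves the first assertion, and
$\kappa\le\cont$ is clear.

Given countably many sequences in $\prod_kD_k$, split $\N$ into infinitely many
infinite sets and copy the $i$th sequence on the $i$th set. The result agrees
infinitely often with each of them, so $\theta\ge\aleph_1$.

In $\prod_k\Z_{2^k}$, almost every sequence is eventually different from a
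given $z$. Every nonnull set therefore has the property in Definition
\ref{defn:theta}, and $\theta\le\kappa$.

Finally, the sequences eventually different from a given $g$ form a meager
subset of $\prod_kD_k$. Under Martin's axiom, a nonempty compact metric space
is not a union of fewer than $\cont$ meager sets, so $\theta=\cont$.
\end{proof}

\end{document}
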